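# The Fully Polynomial Frontier of Product Sequencing and Pricing under the Cascade Browse Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cascade browse model of Tang and Yuan, a consumer scans a list of products, continues after each one with a product-dependent probability, and then chooses among the products she has seen by the Multinomial Logit (MNL) model. Tang and Yuan gave $(1/4-\epsilon)$-approximations for revenue maximizing sequencing and for joint sequencing and pricing. We determine the sets of allowed revenues for which the sequencing problem has a fully polynomial-time approximation scheme (FPTAS). If all products have the same revenue, the problem is NP-hard and has an FPTAS, for arbitrary preference weights, continuation probabilities and cardinality bound. If any two distinct revenues are allowed, however close, it is strongly NP-hard and has no FPTAS unless P = NP. For pricing, we give an FPTAS when all products carry a common markup. We also prove that the unrestricted pricing problem is NP-hard, and that it is strongly NP-hard once two price sensitivities are allowed.

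## 1. Introduction

In this paper, we ask how accurately a platform can optimize a list of products when each product affects whether the consumer keeps browsing. We use the model of Tang and Yuan [1], which combines the cascade model of [2] with MNL choice. Their algorithms find one good consideration set and display it in an essentially arbitrary order. This guarantees a fraction $1/4-\epsilon$ of the optimal revenue. It leaves open what an optimal order looks like, and whether one is hard to find.

The obstacle is that the products have no fixed ranking. Even with equal revenues, the better order of two adjacent products depends on what the consumer has already seen. We show that, with equal revenues, these local comparisons still control the whole list. Once we know the total weight displayed before a product, one comparison tells us on which side of it each lighter displayed product lies. This yields a recursive family of sequences that has a polynomial-size description and contains an optimal one. A second revenue value destroys this structure.

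Our contributions are the following.

1. We give an FPTAS for selection and sequencing with equal revenues, or equivalently for maximizing the purchase probability (Theorem 1). This case is NP-hard even without a cardinality constraint (Theorem 3).
2. For every fixed pair of distinct positive rational revenues, we prove strong NP-hardness, again without a cardinality constraint (Theorem 2). Thus, unless P = NP, **a fixed nonempty set of allowed revenues admits an FPTAS if and only if it has one element.**
3. We give an FPTAS for joint selection, sequencing and pricing with a common markup (Theorem 4). The pricing problem is NP-hard with or without this restriction. With product-specific markups and two price sensitivities, it is strongly NP-hard (Theorem 5).

**Literature Review:** In the cascade model of sponsored search, a fixed index orders the selected advertisements, and dynamic programming finds an optimum [3, 4]. For MNL choice with browsing that depends only on position, Aouad and Segev [5] give a polynomial-time approximation scheme. Related framing and placement problems are studied in [6, 7, 8]. In the model of [5], the equal-revenue case is solved by sorting on preference weights, so its difficulty here comes from the externality among products. Tang and Yuan [9] study cascade browsing with a general submodular utility, where a ratio above $1-1/e$ is NP-hard. That bound does not apply to MNL.

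Our methods draw on single-machine scheduling. Splitting a schedule at its longest job is Lawler's idea for total tardiness [10, 11]. Whether adjacent precedence implies precedence at a distance is studied for other nonlinear objectives by Bansal, Dürr, Thang and Vásquez [12] and by Vásquez [13]. Our objective is discounted by continuation probabilities, and our recursion must also handle products that are not displayed. The proof of Theorem 3 passes through V-shaped sequences and a quadratic form in signs. This route comes from the study of completion time variance [14, 15, 16].

## 2. Preliminaries and Problem Formulation

There are $N$ products $\Omega=[N]$ and $B\ge1$ positions. All input numbers are rational.

**Some notations.** A capital letter $S$ denotes a sequence of distinct products, and $\mathcal S$ denotes the underlying set. Concatenation is written $\oplus$, and is omitted in subscripts. When a sequence is fixed, the subscript $[t]$ refers to its $t$-th product.

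### 2.1. Phase 1: Browsing

The consumer sees the first product. After seeing product $i$, she continues with probability $\theta_i$ and stops with probability $\sigma_i=1-\theta_i$. She reaches position $t$ with probability $\Theta_t=\prod_{s<t}\theta_{[s]}$.

### 2.2. Phase 2: Choosing

Product $i$ has revenue $\alpha_i>0$ and weight $\beta_i>0$. Write $\beta(S)=\sum_{i\in\mathcal S}\beta_i$ and $\theta(S)=\prod_{i\in\mathcal S}\theta_i$. A consideration set $\mathcal S$ earns
$$g(\mathcal S)=\frac{\sum_{i\in\mathcal S}\alpha_i\beta_i}{1+\beta(S)}.$$
Let $g_t$ be the revenue of the first $t$ products of $S$, with $g_0=0$. If $S$ has length $n$, its expected revenue is $f(S)=\sum_{t<n}\Theta_t\sigma_{[t]}g_t+\Theta_ng_n$. Equivalently,
$$f(S)=\sum_{t=1}^n\Theta_t(g_t-g_{t-1})=g_n-\sum_{t=1}^n\Theta_t\sigma_{[t]}(g_n-g_t).\tag{1}$$

### 2.3. Problem Formulation

The first problem of [1] has fixed revenues and weights.

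> **P.A** Maximize $f(S)$ subject to $|S|\le B$.

In the second, product $i$ has quality $q_i$, cost $c_i$ and an adjustable price $p_i$. Its revenue is the markup $\alpha_i=p_i-c_i$. Its weight is $\beta_i=v_ie^{-\alpha_i}$, where $v_i=e^{q_i-c_i}$. We take the numbers $v_i$ as the input.

> **P.B** Maximize $f(S,\boldsymbol\alpha)$ over sequences and markups, subject to $|S|\le B$.

We also use two variants. *Common markup* means that all $\alpha_i$ must be equal. The prices produced by the algorithm of [1] have this form. *Price sensitivities* $b_i>0$ mean that $\beta_i=v_ie^{-b_i\alpha_i}$.

## 3. Revenue maximizing selection and sequencing

Until Section 3.3, all revenues are equal, and we scale them to $1$. We assume $0<\theta_i<1$, and remove this assumption in the proof of Theorem 1. Label the products so that $\beta_1\le\dots\le\beta_N$.

For $x\ge1$, define the index
$$\pi_i(x)=\frac{\sigma_i}{\beta_i(x+\beta_i)}.$$
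Let $\prec_x$ be the order that sorts products by increasing $\pi_i(x)$. Ties go to the larger weight, and then to the smaller label.

**Lemma 1.** *If $j<k$ and $j\prec_x k$, then $j\prec_{x'}k$ for all $x'\ge x$. As $x$ increases, $\prec_x$ passes through $R\le\binom N2+1$ orders $\prec^1,\dots,\prec^R$, which can be listed in polynomial time.*

*Proof:* The ratio $\pi_j(x)/\pi_k(x)$ is a positive multiple of $(x+\beta_k)/(x+\beta_j)$. It is constant if $\beta_j=\beta_k$ and strictly decreasing if $\beta_j<\beta_k$. This gives the first claim, so each pair changes order at most once. To list the orders, sort at $x=1$, at each crossing point above $1$, and at one point of each remaining interval. $\Box$

Consider a block $M$ of consecutive products. We say that it is *entered at $x$* if the products before it have total weight $x-1$. Condition on the consumer reaching $M$. Let $Z$ be the total weight she sees in $M$. Let $\mathcal E$ be the event that she stops after some product of $M$, the last one included. Outside $\mathcal E$, which has probability $\theta(M)$, we have $Z=\beta(M)$. If $M$ is empty, then $Z=0$ and $\mathcal E$ is empty. Define
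$$F_M(x)=\mathbb E\Big[\frac1x-\frac1{x+Z}\Big],\qquad \phi_a(x)=\frac1x-\frac1{x+\beta_a}.$$
Then $f(S)=F_S(1)$ and $F_{XY}(x)=F_X(x)+\theta(X)F_Y(x+\beta(X))$. Permuting a block changes neither its total weight nor its total continuation probability. Hence a block of an optimal sequence that is entered at $x$ maximizes $F(x)$ among its own permutations.

**Lemma 2.** *For a block $M$ and a product $a$ outside it,*
$$\Delta_a(x):=F_{aM}(x)-F_{Ma}(x)=\mathbb E[\mathbf 1_{\mathcal E}\,\phi_a(x+Z)]-\sigma_aF_M(x+\beta_a).\tag{2}$$
*In particular,*
$$F_{jk}(x)-F_{kj}(x)=\frac{\beta_j\beta_k}{x+\beta_j+\beta_k}\big(\pi_k(x)-\pi_j(x)\big).\tag{3}$$

*Proof:* Both $\phi_a(x)+F_M(x+\beta_a)$ and $F_M(x)+\mathbb E[\phi_a(x+Z)]$ equal $\mathbb E[1/x-1/(x+\beta_a+Z)]$. Subtracting $\sigma_aF_M(x+\beta_a)$ from the first gives $F_{aM}(x)$. Subtracting $\mathbb E[\mathbf 1_{\mathcal E}\phi_a(x+Z)]$ from the second gives $F_{Ma}(x)$. This proves (2). Taking $a=j$ and $M=(k)$ gives (3). $\Box$

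By (3), the index decides between adjacent products. The next lemma extends this to products separated by an arbitrary block.

**Lemma 3.** *Let $\beta_j\le\beta_k$.*

*(a) If an optimal sequence contains the block $k\oplus M\oplus j$ entered at $x$, then $\pi_k(x)\le\pi_j(x)$.*

*(b) If an optimal sequence contains the block $j\oplus M\oplus k$ entered at $x$, then $\pi_j(z)\le\pi_k(z)$ for $z=x+\beta(M)$.*

*Proof:* (a) Suppose $\pi_j(x)<\pi_k(x)$. Then $\sigma_j<\sigma_k$, and $\pi_j(x')<\pi_k(x')$ for all $x'\ge x$. Put
$$J=(x+Z+\beta_j)(x+Z+\beta_k)(x+Z+\beta_j+\beta_k).$$
By (2),
$$\frac{\Delta_j(x+\beta_k)}{\sigma_j}=\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}{J\,\pi_j(x+Z)}\Big]-F_M(x+\beta_j+\beta_k),$$
and the same formula holds with $j$ and $k$ exchanged. Optimality gives $F_{kMj}(x)\ge F_{kjM}(x)$, that is, $\Delta_j(x+\beta_k)\le0$. Therefore
$$\frac{\Delta_k(x+\beta_j)}{\sigma_k}\le\frac{\Delta_j(x+\beta_k)}{\sigma_j}\le0.$$
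Since $\theta_j\sigma_k\ge\theta_k\sigma_j$, it follows that $\theta_j\Delta_k(x+\beta_j)\le\theta_k\Delta_j(x+\beta_k)$. Also $F_{jkM}(x)>F_{kjM}(x)$ by (3). Thus
$$F_{jMk}(x)=F_{jkM}(x)-\theta_j\Delta_k(x+\beta_j)>F_{kjM}(x)-\theta_k\Delta_j(x+\beta_k)=F_{kMj}(x),$$
which contradicts optimality.

(b) Suppose $\pi_k(z)<\pi_j(z)$. For $a\in\{j,k\}$, equation (2) can be written as
$$\frac{x+\beta_a}{\beta_a}\Delta_a(x)=\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}{x+Z}\cdot\frac{x+\beta_a}{x+Z+\beta_a}\Big]-\pi_a(z)\,\mathbb E\Big[Z\,\frac{z+\beta_a}{x+Z+\beta_a}\Big].$$
Since $x\le x+Z\le z$, the first expectation is nondecreasing in $\beta_a$. The second is nonnegative and nonincreasing in $\beta_a$. Optimality gives $F_{jMk}(x)\ge F_{Mjk}(x)$, that is, $\Delta_j(x)\ge0$. Hence
$$\frac{x+\beta_k}{\beta_k}\Delta_k(x)\ge\frac{x+\beta_j}{\beta_j}\Delta_j(x)\ge0.$$
The factor $(x+\beta)/\beta$ decreases in $\beta$, so $\Delta_k(x)\ge\Delta_j(x)$. Also $F_{Mkj}(x)>F_{Mjk}(x)$ by (3) at $z$. Thus
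$$F_{kMj}(x)=F_{Mkj}(x)+\Delta_k(x)>F_{Mjk}(x)+\Delta_j(x)=F_{jMk}(x),$$
which again contradicts optimality. $\Box$

**Lemma 4.** *There is an optimal sequence $O$ with the following property. If $j<k$ are both displayed and $k$ is entered at $x_k$, then $j$ is displayed before $k$ if and only if $j\prec_{x_k}k$.*

*Proof:* Choose $O$ so that identical products appear in the order of their labels.

Suppose $j$ follows $k$. Lemma 3(a) gives $\pi_k(x_k)\le\pi_j(x_k)$. In case of equality we must have $\beta_j<\beta_k$, since otherwise the two products are identical. So $k\prec_{x_k}j$.

Suppose $j$ precedes $k$. Lemma 3(b) gives $\pi_j(x_k-\beta_j)\le\pi_k(x_k-\beta_j)$. If $\beta_j<\beta_k$, the inequality becomes strict at $x_k$. If $\beta_j=\beta_k$, it still holds at $x_k$, and a tie goes to $j$. So $j\prec_{x_k}k$. $\Box$

Lemma 4 suggests splitting the list at its heaviest product and recursing on both sides.

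**Description of Algorithm 1.**

1. Compute the orders $\prec^1,\dots,\prec^R$. They define the family $\mathcal L$ of Section 3.1.
2. By dynamic programming, return a sequence of $\mathcal L$ of length at most $B$ that maximizes a rounded version of $f$.

### 3.1. The dynamic program

Introduce two end markers $\bot$ and $\top$, whose labels count as larger than $N$. In every order, $\bot$ precedes all products and $\top$ follows them. A *cell* is a tuple $c=(a,r;b,s)$ with $a\in\Omega\cup\{\bot\}$, $b\in\Omega\cup\{\top\}$ and $1\le r\le s\le R$. Its candidate set is
$$C(c)=\{j\in\Omega:\ j<a,\ j<b,\ a\prec^r j,\ j\prec^s b\}.$$
A *split* of $c$ is a pair $(k,q)$ with $k\in C(c)$ and $r\le q\le s$. Its children are the cells $c'=(a,r;k,q)$ and $c''=(k,q;b,s)$.

Let $\mathcal L(c)$ consist of the empty sequence and all sequences $X\oplus k\oplus Y$, where $(k,q)$ is a split, $X\in\mathcal L(c')$ and $Y\in\mathcal L(c'')$. The recursion ends because the smaller boundary label decreases. Put $c_0=(\bot,1;\top,R)$ and $\mathcal L=\mathcal L(c_0)$.

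There are only $O(N^6)$ cells, because a cell forgets all earlier splits except its two boundaries. We must check that this never lets a product be used twice.

**Lemma 5.** *Every sequence in $\mathcal L(c)$ consists of distinct products of $C(c)$. Moreover, $O\in\mathcal L$.*

*Proof:* Fix a split $(k,q)$. The sets $C(c')$ and $C(c'')$ exclude $k$. They are disjoint, since they lie on opposite sides of $k$ in $\prec^q$.

If $j\in C(c')$, then $j<k$ and $j\prec^qk$. Lemma 1 gives $j\prec^sk\prec^sb$, so $j\in C(c)$. If $j\in C(c'')$, then $j<k$ and $k\prec^qj$. Lemma 1 gives $a\prec^rk\prec^rj$, so again $j\in C(c)$. The first claim follows by induction.

For $k$ in $O$, define $r(k)$ by $\prec^{r(k)}\,=\,\prec_{x_k}$. Place $\bot$ and $\top$ at the two ends of $O$, with $r(\bot)=1$ and $r(\top)=R$. Then $r(\cdot)$ is nondecreasing along $O$. We claim that a block of $O$ whose two neighbors $a,b$ have larger labels than all its products belongs to $\mathcal L(a,r(a);b,r(b))$.

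This is clear for an empty block. Otherwise, let $k$ be the largest label in the block. Lemma 4 gives $a\prec^{r(a)}k$ and $k\prec^{r(b)}b$, so $(k,r(k))$ is a split. Induction applies to the blocks on both sides of $k$. Taking the block to be all of $O$ finishes the proof. $\Box$

We now round the objective. The cells are always defined from the unrounded data. Fix $\epsilon\in(0,1)$ and put $\rho=1+\epsilon/(6N)$. Let $\omega_k$ be the least integer with $\rho^{-\omega_k}\le\theta_k$. For an integer *level* $u\ge0$, let $\nu_k(u)$ be the least integer with $\rho^{\nu_k(u)}\ge\rho^u+\beta_k$.

A sequence $X$ started at level $u_0$ passes through the levels $u_t=\nu_{[t]}(u_{t-1})$. Its rounded value is
$$\hat F_X(u_0)=\sum_t\rho^{-\sum_{s<t}\omega_{[s]}}\,\phi_{[t]}(\rho^{u_{t-1}}).$$
Let $h(c,l,u,v,w)$ be the maximum of $\hat F_X(u)$ over all $X\in\mathcal L(c)$ that have length $l$, final level $v$, and $\sum_{i\in\mathcal X}\omega_i=w$. An empty maximum is $-\infty$. For $l=0$, the only finite entries are $h(c,0,u,u,0)=0$. For $l\ge1$,
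$$
\begin{aligned}
h(c,l,u,v,w)=\max\Big\{&h(c',l',u,u',w')+\rho^{-w'}\phi_k(\rho^{u'})\\
&+\rho^{-w'-\omega_k}\,h\big(c'',\,l-l'-1,\,\nu_k(u'),\,v,\,w-w'-\omega_k\big)\Big\},
\end{aligned}
$$
where the maximum is over all splits $(k,q)$ of $c$ and all $l',u',w'$. Algorithm 1 returns a sequence attaining the largest entry $h(c_0,l,0,v,w)$ with $l\le B$.

### 3.2. Performance analysis of Algorithm 1

**Theorem 1.** *P.A with equal revenues admits an FPTAS.*

*Proof:* Let $\mathrm{OPT}$ be the optimal value. First move each $\theta_i$ to the nearest point of $[\eta,1-\eta]$, where $\eta=\epsilon/(4N^2)$. Each $\Theta_t$ changes by at most $N\eta$. The increments $g_t-g_{t-1}$ are nonnegative, and their sum is at most $\sum_ig(\{i\})\le N\cdot\mathrm{OPT}$. By (1), the value of every sequence changes by at most $\epsilon\,\mathrm{OPT}/4$. It therefore suffices to find a $(1-\epsilon/2)$-approximation for the modified instance.

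Consider any sequence $S$ started at level $0$, and let $D_t=1+\sum_{s\le t}\beta_{[s]}$. Induction gives $D_t\le\rho^{u_t}\le\rho^tD_t$. Since $\phi_k(x)=\beta_k/(x(x+\beta_k))$, rounding the level decreases each term by a factor of at most $\rho^{2N}$. Rounding the probabilities decreases it by a further factor of at most $\rho^N$. Hence
$$f(S)\ge\hat F_S(0)\ge\rho^{-3N}f(S)\ge(1-\epsilon/2)f(S).$$
By Lemma 5, the output $S^{\rm alg}$ is feasible, and
$$f(S^{\rm alg})\ge\hat F_{S^{\rm alg}}(0)\ge\hat F_O(0)\ge(1-\epsilon/2)f(O).$$

We only need levels up to $N+\lceil\log_\rho(1+\sum_i\beta_i)\rceil$, and values of $w$ up to $N\lceil\log_\rho(1/\eta)\rceil$. So the number of entries and the work per entry are polynomial in the input length and $1/\epsilon$. Each finite entry is a sum of at most $N$ rationals of polynomial length. $\Box$

### 3.3. Hardness of P.A

Both reductions take $B=N$ and use small stopping probabilities $\sigma_i=\xi w_i$. To first order in $\xi$, the platform then displays every product and maximizes
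$$H(S)=\sum_{t=1}^Nw_{[t]}g_t$$
over permutations of $\Omega$. The next lemma makes this precise. It allows price changes $\mathbf d$, which we need in Section 4. For P.A we only use $\mathbf d=\mathbf 0$.

**Lemma 6.** *There is an absolute integer constant $c$ with the following property. Let $K\ge\max(2,N)$, and suppose that all $\alpha_i$, $\beta_i$, $w_i$ and $r_i:=\alpha_i-g(\Omega)$ lie in $[1/K,K]$. Put $\xi=K^{-c}$. For $\mathbf d\in\mathbb R^N$, let $f_{\mathbf d}(S)$ be the expected revenue when product $i$ has revenue $\alpha_i+r_id_i$, weight $\beta_ie^{-d_i}$ and stopping probability $\xi w_i$. If*
$$f_{\mathbf d}(S)\ge\max_{S'}f_{\mathbf 0}(S')-\xi^2,$$
*then $S$ is a permutation of $\Omega$ and $H(S)\ge\max H-1/K$. Here $H$ uses the unperturbed data.*

*Proof:* In this proof, $O(\cdot)$ hides a fixed power of $K$ that does not depend on $c$. Put $g^*=g(\Omega)$, so that $g^*=\sum_i\beta_ir_i$. Let $\psi(d)=1-e^{-d}(1+d)$. From $\psi(0)=0$ and $\psi'(d)=de^{-d}$, we get $\psi(d)\ge\min(d^2,1)/6$.

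For any set $\mathcal T$, put $D=1+\sum_{i\in\mathcal T}\beta_ie^{-d_i}$. Its perturbed revenue $g_{\mathbf d}(\mathcal T)$ satisfies
$$D\,\big(g^*-g_{\mathbf d}(\mathcal T)\big)=\sum_{i\notin\mathcal T}\beta_ir_i+\sum_{i\in\mathcal T}\beta_ir_i\psi(d_i).\tag{4}$$
In particular, no consideration set earns more than $g^*$.

By (1), every permutation has $f_{\mathbf 0}\ge g^*-O(\xi)$. Hence $f_{\mathbf d}(S)\ge g^*-O(\xi)$. The consumer sees all of $S$ with probability at least $1/2$, so
$$\delta:=g^*-g_{\mathbf d}(\mathcal S)=O(\xi).$$

Take $\mathcal T=\mathcal S$ in (4). We have $e^{-d}\le e^2+\psi(d)$ for every $d$, because $\psi(d)\ge e^{-d}$ when $d\le-2$. Thus $D\le O(1)+K\delta D$, which gives $D=O(1)$ for large $c$. Every term on the right of (4) is therefore $O(\xi)$. Since $\beta_ir_i\ge K^{-2}$, it follows for large $c$ that $\mathcal S=\Omega$ and $|d_i|=O(\sqrt\xi)$.

Each prefix revenue is now within $O(\sqrt\xi)$ of its unperturbed value, and $\Theta_t=1-O(\xi)$. Using (1) and $g_{\mathbf d}(\Omega)\le g^*$, we obtain
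$$f_{\mathbf d}(S)\le g^*-\xi g^*\sum_iw_i+\xi H(S)+O(\xi^{3/2}).$$
For every permutation $S'$, equation (1) and $\Theta_t\le1$ give
$$f_{\mathbf 0}(S')\ge g^*-\xi g^*\sum_iw_i+\xi H(S').$$
So $H(S)\ge\max H-O(\sqrt\xi)$, which proves the lemma for large $c$. $\Box$

In both reductions, product $i$ receives a positive integer *size* $n_i$, and we put $Y_t=\sum_{s\le t}n_{[s]}$. We write $\doteq$ for equality up to a term that does not depend on the permutation. Telescoping $Y_t^p-Y_{t-1}^p$ for $p=2,3,4$ gives
$$\sum_tn_{[t]}Y_t\doteq0,\qquad\sum_tn_{[t]}Y_t^2\doteq\sum_tn_{[t]}^2Y_t,\qquad\sum_tn_{[t]}Y_t^3\doteq\sum_t\Big(\tfrac32n_{[t]}^2Y_t^2-n_{[t]}^3Y_t\Big).\tag{5}$$

**Theorem 2.** *Fix any two distinct positive rational numbers. P.A with revenues restricted to these two values is strongly NP-hard, even when $B=N$. It has no FPTAS unless P = NP.*

*Proof:* Scale the two revenues to $1$ and $a>1$, and put $\kappa=1-1/a$. We reduce from 3-Partition [17]. An instance consists of integers $n_1,\dots,n_{3m}\in(T/4,T/2)$ with sum $mT$. It asks for a partition into $m$ groups, each of sum $T$. The problem is NP-complete even when $T$ is polynomial in $m$.

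Put $L=(mT)^3+1$ and $\tau_s=(s-1)L+sT$. Create the following products.

| Product | Size $n_i$ | Revenue $\alpha_i$ | Weight $\beta_i$ | Coefficient $\lambda_i$ |
|---|---|---|---|---|
| filler $j\in[3m]$ | $n_j$ | $1$ | $\zeta n_j$ | $(1-\kappa/2)n_j^2$ |
| separator $s\in[m-1]$ | $L$ | $a$ | $\zeta L/a$ | $L^2+\kappa L\tau_s$ |

Here $\zeta>0$ is small. Put $\gamma_i=\alpha_i\beta_i$ and $w_i=\gamma_i+\zeta^2\lambda_i$. Below, $O(\cdot)$ hides a fixed power of $L$. The only fact about the revenues used in expanding $H$ is that $\gamma_i=\zeta n_i+O(\zeta^2)$.

Fix a permutation. Let $Z_t$ be the total size of the separators in its first $t$ positions, and let $\Gamma_t=\sum_{s\le t}\gamma_{[s]}$. Then
$$g_t=\frac{\Gamma_t}{1+\zeta(Y_t-\kappa Z_t)}.$$
The sum $\sum_t\gamma_{[t]}\Gamma_t=\frac12(\Gamma_N^2+\sum_i\gamma_i^2)$ does not depend on the permutation. Hence
$$H(S)\doteq\zeta^3\sum_t\Big(\lambda_{[t]}Y_t-n_{[t]}Y_t^2+\kappa n_{[t]}Y_tZ_t\Big)+O(\zeta^4).$$

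Let $y_s$ be the total size displayed before separator $s$. Using $2n_{[t]}Y_t=Y_t^2-Y_{t-1}^2+n_{[t]}^2$ and summing by parts, we get
$$2\sum_tn_{[t]}Y_tZ_t\doteq\sum_{t\text{ filler}}n_{[t]}^2Z_t-L\sum_sy_s^2.$$
The separator terms $L^2Z_t$ were dropped because their sum is constant. Substituting this identity, (5) and the values $\lambda_i$ gives
$$H(S)\doteq-\frac{\kappa\zeta^3}2\,I(S)+O(\zeta^4),\qquad I(S)=\sum_{t\text{ filler}}n_{[t]}^2(Y_t-Z_t)+L\sum_s(y_s-\tau_s)^2.$$

The quantity $I(S)$ is an integer, and its first sum lies in $[0,(mT)^3]$. So $I(S)<L$ if and only if $y_s=\tau_s$ for all $s$. This happens exactly when the separators appear in order and cut the fillers into $m$ groups of size $T$. Thus a minimizer of $I$ decides the 3-Partition instance.

Choose $1/\zeta$ to be a sufficiently large fixed power of $L$. Then $g(\Omega)\le1/2$, and every permutation that does not minimize $I$ has $H\le\max H-\kappa\zeta^3/4$. Apply Lemma 6 with $K$ a fixed power of $L$ that meets its hypotheses and exceeds $4/(\kappa\zeta^3)$. Every sequence whose revenue is within $\xi^2$ of the optimum is then a permutation that minimizes $I$.

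All numerators and denominators in the instance are polynomially bounded, which proves strong NP-hardness. The optimum is at most $K$, so an FPTAS run with $\epsilon=\xi^2/K$ would decide 3-Partition in polynomial time. $\Box$

**Theorem 3.** *P.A with equal revenues is NP-hard, even when $B=N$.*

*Proof:* Given positive integer sizes $n_1,\dots,n_N$ and a permutation, let $\mu_i$ be the total size before $i$ minus the total size after $i$. In Lemma 7, whose proof we give afterwards, we show that maximizing the integer
$$Q(S)=\sum_in_i^2\mu_i^2$$
is NP-hard. Put $E=\sum_in_i$, and set
$$\beta_i=\zeta n_i,\qquad\alpha_i=\alpha:=1+\zeta E,\qquad w_i=\zeta n_i+\zeta^2n_i^2+\tfrac12\zeta^3n_i^2(n_i-E).$$
Then $g(\Omega)=\zeta E$ and $r_i=1$. With $O(\cdot)$ hiding a fixed power of $E$,
$$g_t/\alpha=\zeta Y_t-\zeta^2Y_t^2+\zeta^3Y_t^3+O(\zeta^4).$$

By (5), the coefficients of $\zeta^2$ and $\zeta^3$ in $H/\alpha$ do not depend on the permutation. The coefficient of $\zeta^4$ is
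$$\sum_t\Big(\tfrac12n_{[t]}^2(n_{[t]}-E)Y_t-n_{[t]}^2Y_t^2+n_{[t]}Y_t^3\Big)\doteq\frac12\sum_tn_{[t]}^2\Big(Y_t^2-(n_{[t]}+E)Y_t\Big)\doteq\frac{Q(S)}8,$$
where we used $\mu_{[t]}=2Y_t-n_{[t]}-E$. Thus $H/\alpha\doteq\zeta^4Q/8+O(\zeta^5)$.

Choose $1/\zeta$, and then $K$, to be sufficiently large fixed powers of $E$. By Lemma 6, every sequence within $\xi^2$ of the optimum maximizes $Q$. All numbers have polynomial bit length. The common revenue can be scaled to any prescribed positive value. $\Box$

**Lemma 7.** *Given positive integers $n_1,\dots,n_N$ in binary, it is NP-hard to find a permutation that maximizes $Q$.*

*Proof:* We reduce from Partition with equal cardinalities [17]. Given positive integers $z_1,\dots,z_p$ with sum $A$, it asks for signs $\chi_i\in\{\pm1\}$ with $\sum_i\chi_i=\sum_i\chi_iz_i=0$.

Choose integers $G,\Lambda,P$ so that each term of $2A,G,\Lambda,P$ after the first is a sufficiently large fixed power of the one before it. Put $\hat z_i=G+z_i$. The required signs are exactly those with $\sum_i\chi_i\hat z_i=0$. Define
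$$(x_{2p},x_{2p-1},\dots,x_1)=\big(\Lambda\hat z_1,(\Lambda-1)\hat z_1,\ \dots,\ \Lambda\hat z_p,(\Lambda-1)\hat z_p\big).$$
Let $N=4p$ and $n_j=P+d_j$, where $d_1=0$, $d_{2r}=d_{2r-1}+x_r$ and $d_{2r+1}=d_{2r}+1$.

*Step 1: an optimal permutation is V-shaped.* Consider adjacent items $j,k$. Let $u$ be the size before the pair minus the size after it. The value of the order $j,k$ exceeds that of $k,j$ by $4u\,n_jn_k(n_k-n_j)$. So in an optimal permutation, a strict ascent has $u\ge0$ and a strict descent has $u\le0$. Since $u$ strictly increases along the sequence, the sizes are first nonincreasing and then nondecreasing.

Up to renaming items of equal size, such a permutation arises by inserting $1,2,\dots,N$ in turn at the left end ($\varepsilon_j=-1$) or the right end ($\varepsilon_j=1$). Then $\mu_j=\varepsilon_j\sum_{l<j}n_l-\sum_{i>j}\varepsilon_in_i$. Expanding the squares gives $Q\doteq-2V$, where
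$$V(\varepsilon)=\sum_{j<i}\varepsilon_j\varepsilon_i\,u_jn_i,\qquad u_j=n_j\sum_{l<j}n_l(n_j-n_l).$$
So an optimal permutation yields signs that minimize $V$. We will twice use the following identity, in which $a_0=0$:
$$2\sum_{j<i}a_jy_jy_i=\sum_j(a_j-a_{j-1})\Big(\sum_{i\ge j}y_i\Big)^2-\sum_ja_jy_j^2.\tag{6}$$

*Step 2: items $2r-1$ and $2r$ go to opposite ends.* In this step, $O(\cdot)$ hides a fixed power of $\Lambda$. We have $u_j=P^2U_j+O(P)$, where $U_j=\sum_{l<j}(d_j-d_l)$. Also $U_j-U_{j-1}=(j-1)(d_j-d_{j-1})$. By (6),
$$2V\doteq P^3\sum_{j\ge2}(j-1)(d_j-d_{j-1})\Big(\sum_{i\ge j}\varepsilon_i\Big)^2+O(P^2).$$
For even $j$, the square is at least $1$ by parity. For odd $j\ge3$, it is at least $0$ and has a positive coefficient. All these bounds are attained when $\varepsilon_{2r-1}=-\varepsilon_{2r}$ for every $r\ge2$, and the bounds for odd $j$ are all attained only then. Hence a minimizer has this form. Since $u_1=0$, we may also take $\varepsilon_1=-\varepsilon_2$.

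Put $\eta_r=\varepsilon_{2r}$. Among sign vectors of this form,
$$V\doteq\sum_{r<r'}\eta_r\eta_{r'}(u_{2r}-u_{2r-1})x_{r'}=P^2\sum_{r<r'}(2r-1)\,\eta_rx_r\,\eta_{r'}x_{r'}+O(P).$$
By (6) and the choice of $P$, an optimal $\eta$ minimizes the integer
$$\Phi(\eta)=o_1^2+2\sum_{r\ge2}o_r^2,\qquad o_r=\sum_{r'\ge r}\eta_{r'}x_{r'}.$$

*Step 3: minimizing $\Phi$ solves Partition.* The numbers $o_{2p},\dots,o_1$ are the successive positions of a walk from $0$. Each step has length $\Lambda G(1+O(A/G))$. Hence $\Phi=\Lambda^2G^2(\Phi_0+O(p^3A/G))$, where the integer $\Phi_0$ is the same expression for unit steps.

A unit walk is nonzero at odd times. So $\Phi_0$ is minimized exactly by the walks that return to $0$ at every even time. By the choice of $G$, steps $2i-1$ and $2i$ of an optimal walk have opposite signs, say $\chi_i$ and $-\chi_i$.

Put $s_i=\sum_{l\le i}\chi_l\hat z_l$. The positions after these two steps are $s_{i-1}+\Lambda\chi_i\hat z_i$ and $s_i$. Since $2\sum_i\chi_i\hat z_is_{i-1}=s_p^2-\sum_i\hat z_i^2$, we obtain
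$$\Phi=2(\Lambda^2-\Lambda)\sum_i\hat z_i^2+2\Lambda s_p^2+O(p^3G^2).$$
By the choice of $\Lambda$, an optimal walk minimizes $|s_p|$. It has $s_p=0$ if and only if the Partition instance is solvable. $\Box$

## 4. Joint selection, sequencing, and pricing

Once a common markup is fixed, P.B becomes an instance of P.A with equal revenues. This leads to our second algorithm.

**Description of Algorithm 2.**

1. Put $\bar\alpha=2+\lceil\log_2(1+\sum_iv_i)\rceil$. For each $\alpha\in\{1,1+\epsilon/3,1+2\epsilon/3,\dots\}$ with $\alpha\le\bar\alpha$, compute rational weights between $(1-\epsilon/3)v_ie^{-\alpha}$ and $v_ie^{-\alpha}$.
2. For each such $\alpha$, apply Theorem 1 with these weights and accuracy $\epsilon/3$. Return the sequence and markup with the largest revenue under the rational weights.

### 4.1. Performance analysis of Algorithm 2

Let $\bar g$ be the largest revenue of an optimally priced consideration set with at most $B$ products.

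**Theorem 4.** *Algorithm 2 is an FPTAS for P.B with a common markup. Its revenue is also at least $(1-\epsilon)/(1+\bar g^2/2)$ times the optimum of unrestricted P.B.*

*Proof:* Under a common markup $\alpha>0$, a nonempty set with $\sum_iv_i=V$ earns $\alpha Ve^{-\alpha}/(1+Ve^{-\alpha})$. The logarithmic derivative in $\alpha$ is $1/\alpha-1/(1+Ve^{-\alpha})$. It is positive for $\alpha\le1$ and negative for $\alpha\ge\bar\alpha$. So an optimal common markup lies in $[1,\bar\alpha]$.

Rounding this markup down to the grid keeps a fraction $1-\epsilon/3$ of it and does not decrease the purchase probability. Passing to the rational weights multiplies every revenue by a factor in $[1-\epsilon/3,1]$. The output therefore earns at least $(1-\epsilon/3)^3\ge1-\epsilon$ times the common-markup optimum. The grid has polynomial size.

For the second claim we use a known formula [18]. The maximum revenue of a consideration set over all prices is the number $y$ with $ye^y=V/e$. With markup $1$, the same set earns
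$$\frac{ye^y}{1+ye^y}=\frac y{e^{-y}+y}\ge\frac y{1+\bar g^2/2}.$$
Apply this bound to every prefix of an optimal sequence for P.B. $\Box$

At the prices attaining $\bar g$, the purchase probability is $\bar g/(1+\bar g)$. If this probability is at most $10\%$, the restriction to a common markup costs less than $0.7\%$ of the revenue.

### 4.2. Hardness of P.B

**Theorem 5.** *(a) Finding an optimal sequence for P.B is NP-hard, with or without a common markup.*

*(b) Fix any two distinct positive rational price sensitivities, and allow product-specific markups. Then P.B is strongly NP-hard and has no FPTAS unless P = NP.*

*Both statements hold with $B=N$.*

*Proof:* Take data as in Lemma 6, and set $b_i=1/r_i$ and $v_i=\beta_ie^{\alpha_i/r_i}$. The markup $\alpha_i+r_id_i$ then gives product $i$ the weight $\beta_ie^{-d_i}$. So the pricing problem is exactly the maximization of $f_{\mathbf d}(S)$ over $S$ and $\mathbf d$.

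For (a), use the data of Theorem 3. There $r_i=1$, so all sensitivities equal $1$. The choice $\mathbf d=\mathbf 0$ is a common markup.

For (b), change the unit of money so that the sensitivities are $1$ and $1/a$ with $a>1$. Use the construction of Theorem 2, but add $\zeta\sum_in_i$ to every revenue before defining $\gamma_i$ and $w_i$. Then $g(\Omega)=\zeta\sum_in_i$. Hence $r_i=1$ for fillers and $r_i=a$ for separators, as required. We still have $\gamma_i=\zeta n_i+O(\zeta^2)$, so the analysis of $H$ is unchanged.

It remains to make the $v_i$ rational. In both cases $1\le\alpha_i/r_i\le2$. Replace $e^{\alpha_i/r_i}$ by a rational number within a factor $e^{\pm\xi^2/(4K)}$ of it, using the same number for equal exponents. Numerators and denominators bounded by a fixed power of $K$ suffice. Shifting each markup by at most $\xi^2/4$ restores all weights, and changes the expected revenue by at most $\xi^2/4$. In case (a), the shift is the same for all products.

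A solution within $\xi^2/2$ of the optimum of the rational instance therefore gives a pair $(S,\mathbf d)$ that satisfies the hypothesis of Lemma 6. In case (a), $S$ maximizes $Q$. In case (b), $S$ minimizes $I$ and decides 3-Partition. In that case all numbers are polynomially bounded and the optimum is at most $2K$, so an FPTAS with $\epsilon=\xi^2/(4K)$ would find such a solution in polynomial time. $\Box$

## 5. Conclusion

Under the cascade browse model, sequencing with one revenue value is NP-hard and has an FPTAS. With any two revenue values it is strongly NP-hard. Joint sequencing and pricing has an FPTAS under a common markup, and is strongly NP-hard with product-specific markups and two price sensitivities.

We have not determined whether unrestricted P.B with a single price sensitivity has an FPTAS. For that problem we prove only NP-hardness and the guarantee in Theorem 4. Our lower bounds do not exclude schemes whose running time is superpolynomial in $1/\epsilon$. The running time of Algorithm 1 is a polynomial of high degree, which we have not tried to reduce.
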